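# Honest credible bands of minimal width over weighted $\ell_1$ Fourier balls

Claude

*Autonomous unpublished manuscript*

The paper of Szabó, van der Vaart and van Zanten (2015) and its discussion by Ghosal (2015) ask when a nonparametric credible set may be read as a confidence set. Such a reading can fail [Cox (1993), Freedman (1999)], and the usual remedies are to undersmooth [Knapik, van der Vaart and van Zanten (2011)] or to inflate the set. Theorem 1 of Ghosal (2015) treats bands in the white noise model, for functions whose Fourier coefficients satisfy $\sum_i i^\alpha|\theta_i|\le R$. It shows that a conjugate Gaussian posterior contracts in the uniform norm at the rate $n^{-\alpha/(2\alpha+1)}\sqrt{\log n}$. The credible band has radius of this order, and it covers the truth after inflation by a large unspecified constant.

The excess power of $\log n$ can be removed. Yoo and Ghosal (2016) obtained inflated B-spline bands of the optimal order $(\log n/n)^{\alpha/(2\alpha+1)}$ over Hölder balls. Yang, Bhattacharya and Pati (2017) obtained this rate over the weighted $\ell_1$ ball itself in Gaussian process regression, and showed that undersmoothed bands are conservative. Castillo and Nickl (2014) derived bands from a multiscale Bernstein–von Mises theorem. Adaptive bands under conditions of self-similarity type were given by Ray (2017), Yoo and van der Vaart (2017) and Sniekers and van der Vaart (2020). These results compare the width with the best possible one only up to a constant or a slowly growing factor.

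Here we determine the best possible width and attain it by a credible band. We obtain a prior, a Bayes estimator $\hat f$ and a radius $h_n$ such that, uniformly over Ghosal's class:

(i) $h_n$ is the posterior $(1-\gamma)$-quantile of $\|f-\hat f\|_\infty$, with no inflation;

(ii) the band $\hat f\pm h_n$ has coverage at least $1-\gamma-o(1)$;

(iii) $h_n\le(1+o_P(1))r_n$, where $r_n$ is the minimax radius of honest bands, constant included.

The main task is to find $r_n$. Over Hölder balls the exact constant is due to Korostelev (1993) and Donoho (1994), and a linear estimator attains it. Over the weighted $\ell_1$ ball we shall see that $r_n$ is exactly one half of the best linear value. Hence no Gaussian prior can meet these requirements with a band around its posterior mean. The closest precedent that we know is Tsybakov (1998), who found sharp adaptive constants over Sobolev ellipsoids and gave bounds on their ratio to the nonadaptive ones.

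The passage from an estimator to a prior uses the idea of Müller and Norets (2016) that a fixed point argument yields a prior whose credible sets have frequentist coverage; see also Duanmu, Roy and Smith (2020). We add to it control of the radius with no loss in the constant.

We allow a mildly ill-posed inverse problem. Let $\phi_1=1$, $\phi_{2j}(x)=\sqrt2\cos(2\pi jx)$ and $\phi_{2j+1}(x)=\sqrt2\sin(2\pi jx)$ on $[0,1]$, and let $f=\sum_i\theta_i\phi_i$. For a known $p\ge0$, the data $D_n$ are
$$Y_i=i^{-p}\theta_i+n^{-1/2}\varepsilon_i,\qquad \varepsilon_i\ \text{i.i.d. }N(0,1).$$
Ghosal's theorem concerns $p=0$. Put $X_i=i^pY_i$, and for $\alpha,R>0$ let
$$B=B(\alpha,R)=\Bigl\{f:\sum_i i^\alpha|\theta_i|\le R\Bigr\}.$$
With $q=2p+1$ and $d=2\alpha+q$, define
$$r_n=\frac1{\sqrt2}\Bigl(\frac{dR}{q}\Bigr)^{q/d}\Bigl(\frac{\mu\log n}{q(q+\alpha)\,n}\Bigr)^{\alpha/d},\qquad \mu=\frac1\pi\int_0^\pi|\cos u|^{2+q/\alpha}\,du .$$
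For example, $r_n=2^{-1/2}\{2R\log n/(\pi n)\}^{1/3}$ when $p=0$ and $\alpha=1$.

To center the band, we add to squared error loss a penalty for uniform errors above $r_n$:
$$\lambda(u)=\|u\|_2^2+(\|u\|_\infty-r_n)_+ .$$
For a prior $\Pi$ on $B$, let $\hat f$ be the unique minimizer of $\int\lambda(f-g)\,d\Pi(f|D_n)$ over trigonometric polynomials $g$ of degree at most $n$. The credible radius at level $1-\gamma_n$ is
$$h_n=\inf\{h:\Pi(\|f-\hat f\|_\infty\le h\,|\,D_n)>1-\gamma_n\}.$$

**Theorem 1.** *Let $\gamma_n\in(0,1)$ be fixed or tend to zero sufficiently slowly. There are priors $\Pi_n$ on $B$ such that, for every $M>1$ and uniformly in $f_0\in B$:*

(i) $\mathrm E_{f_0}\Pi_n(\|f-f_0\|_\infty>2Mr_n\,|\,D_n)\to0$ *and* $P_{f_0}(\|\hat f-f_0\|_\infty>Mr_n)\to0$;

(ii) $P_{f_0}(\|\hat f-f_0\|_\infty\le h_n)\ge1-\gamma_n-o(1)$;

(iii) $P_{f_0}(h_n>Mr_n)\to0$.

The priors come from an existence theorem and are not in closed form. They depend on $n$, $\gamma_n$, $p$, $\alpha$ and $R$. The proof also gives an explicit confidence band of radius $Mr_n$, computable in time polynomial in $n$ for each fixed $M>1$.

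The next theorem shows that $r_n$ cannot be lowered, and that conjugacy has to be given up to reach it. Call an estimator *affine* if it has the form $T(x)=\omega_0(x)+\sum_{i\ge1}\omega_i(x)X_i$, with nonrandom weights satisfying $\sum_i i^{2p}\omega_i(x)^2<\infty$. We write $P_0$ for the law of the data when $f_0=0$.

**Theorem 2.** *Let $0<\tau<1<M$.*

(i) *For any estimators $T_n$ and any data-dependent radii $H_n$,*
$$\inf_{f_0\in B}P_{f_0}(\|T_n-f_0\|_\infty\le H_n)\le P_0(H_n>\tau r_n)+o(1).$$

(ii) *For any affine estimators $T_n$,*
$$\limsup_{n\to\infty}\ \inf_{f_0\in B}P_{f_0}(\|T_n-f_0\|_\infty\le2\tau r_n)\le\tfrac12 ,$$
*whereas some linear estimators satisfy $\inf_{f_0\in B}P_{f_0}(\|T_n-f_0\|_\infty\le2Mr_n)\to1$.*

By part (i), every band of radius $\tau r_n$ has worst-case coverage tending to zero. Since $r_n$ grows without bound in $R$, part (i) also shows that an honest band of the optimal order must use a bound on $R$. Under any Gaussian prior on $C[0,1]$, the posterior mean is affine and the credible radius is nonrandom. By part (ii), such a band needs radius at least $(2-o(1))r_n$ to be honest at a level above $1/2$, whatever the covariance, the credibility and the inflation factor.

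We prepare for the proofs with some notation. Write $r=r_n$ and $\ell=\log n$, and take $n$ large throughout. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on $n$ or $f_0$, and $c$ denotes a positive constant of this kind. Put
$$k=\Bigl\{\frac{(q+\alpha)d^2R^2\,n}{q\mu\,\ell}\Bigr\}^{1/d},\quad v=\frac{4\alpha^2\mu}{q(q+\alpha)d},\quad b=\sqrt2Rk^{-\alpha},\quad s=\Bigl(\frac{2vk^q\ell}{dn}\Bigr)^{1/2}.$$
Substitution gives
$$s=2\alpha b/q,\qquad b+s=2r,\qquad \log k\sim\ell/d. \tag{1}$$
In particular, $b/r$ and $s/r$ do not depend on $n$. We shall use the soft-thresholded basis functions
$$K_i(x)=\operatorname{sgn}(\phi_i(x))\bigl(|\phi_i(x)|-\sqrt2(i/k)^\alpha\bigr)_+ .$$
They vanish for $i\ge k$, and for every $f\in B$ and every $x$,
$$\sum_i|\theta_i|\,|\phi_i(x)-K_i(x)|\le b. \tag{2}$$

Let $Q\ge1$ be a constant, let $m$ be a prime with $Qk<m\le2Qk$, and let $\Gamma=\{0,1/m,\dots,(m-1)/m\}$. The functions $\phi_i$, $i<m$, are orthonormal for the uniform distribution on $\Gamma$. The $K_i$ satisfy a substitute for Bessel's inequality.

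**Lemma 1.** *Let $\chi(y)$ be $y$, $|y|$ or $y^2$. There is an absolute constant $C$ such that, for all real $z_i$,*
$$\sum_{x\in\Gamma}\Bigl[\sum_{i<k}z_i\Bigl\{\chi(K_i(x))-\int_0^1\chi(K_i)\Bigr\}\Bigr]^2\le Cm\sum_{i<k}z_i^2 .$$
*For $\chi(y)=y$ the integrals may be omitted.*

*Proof.* The term $i=1$ vanishes. For $i\ge2$ we have $\chi(K_i(x))=\Psi_i(\lfloor i/2\rfloor x)$, where $\Psi_i$ is Lipschitz and $1$-periodic, and the variation of $\Psi_i'$ over a period is bounded by an absolute constant. Its Fourier coefficients therefore satisfy $|a_{i,l}|\le C'l^{-2}$ for $l\ne0$.

The even indices contribute
$$\sum_{l\neq0}\ \sum_{j<k/2}z_{2j}\,a_{2j,l}\,e^{2\pi\mathrm i\,ljx}.$$
If $m$ does not divide $l$, the frequencies $lj$ are distinct modulo $m$. The inner sum then has root mean square at most $C'l^{-2}\|z\|_2$ on $\Gamma$. If $m$ divides $l$, the inner sum is bounded by $C'l^{-2}\sqrt m\|z\|_2$. These bounds add up to an absolute multiple of $\|z\|_2$. The odd indices are treated in the same way. Finally, $\int K_i=0$ for $i\ge2$ and $|K_1|\le1$, which gives the last assertion. $\square$

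We apply the lemma to
$$V(x)=k^{-q}\sum_i i^{2p}K_i(x)^2,\qquad W(x)=k^{-q-\alpha}\sum_i i^{2p+\alpha}|K_i(x)| .$$
For $0\le y\le1$,
$$\int_0^1u^{q-1}(y-u^\alpha)_+^2\,du=\frac{2\alpha^2y^{2+q/\alpha}}{q(q+\alpha)d},\qquad \int_0^1u^{q+\alpha-1}(y-u^\alpha)_+\,du=\frac{\alpha\,y^{2+q/\alpha}}{(q+\alpha)d}.$$
Take $y=|\cos 2\pi x|$ and integrate over $x$. Convergence of Riemann sums gives $\int V\to v$ and $\int W\to w:=qv/(2\sqrt2\alpha)$. By Lemma 1, both $\sum_\Gamma(V-\int V)^2$ and $\sum_\Gamma(W-\int W)^2$ are at most $Cm/k\lesssim1$. Let $G$ be the set of points of $\Gamma$ at which both deviations are at most $1/\ell$. Then
$$\#(\Gamma\setminus G)\lesssim\ell^2,\qquad V\to v\ \text{ and }\ W\to w\ \text{ uniformly on }G. \tag{3}$$

We also record what the normal tail bound gives on this scale. Let $\xi_j$ be at most $2m$ centered normal variables with variances at most $\sigma^2vk^q/n$, for a constant $\sigma$. Since $\log m\sim\ell/d$, for each fixed $\sigma'>\sigma$,
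$$\mathrm E\max_j|\xi_j|\le(\sigma+o(1))s,\qquad \mathrm E\max_j\xi_j^2\lesssim r^2,\qquad P\bigl(\max_j|\xi_j|>\sigma's\bigr)\lesssim n^{-c}. \tag{4}$$
If there are only $O(\ell^2)$ variables, the last bound holds for every fixed $\sigma'>0$.

The linear estimator $\sum_iX_iK_i(x)$ thus has bias at most $b$ and maximal noise about $s$, for a total of $2r$. To halve this, we want the part of $f_0$ that causes the bias to be large at only a few points. This is false in general, as $f_0=Ri^{-\alpha}\phi_i$ with $i\asymp k$ shows. The main step of the next proof makes it true by removing a small, data-dependent set of frequencies, which can be estimated directly. That step uses Maurey's sampling argument [Pisier (1981)] and an increment of Fourier $\ell_1$ mass, both familiar in additive combinatorics [Green and Sanders (2008), Croot, Łaba and Sisask (2013)].

**Lemma 2.** *For each $\eta\in(0,1)$ there is a randomized estimator $\tilde f$, with continuous periodic paths, such that uniformly in $f_0\in B$,*
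$$P_{f_0}\{\|\tilde f-f_0\|_\infty>(1+12\eta)r\}\lesssim n^{-c},\qquad \mathrm E_{f_0}\|\tilde f-f_0\|_\infty^2\lesssim r^2 .$$
*The constants depend on $\eta$, and are uniform for $\alpha$ in compact subsets of $(0,\infty)$.*

*Proof.* Let $\theta$ be the coefficient sequence of $f_0$. For a vector $z$, let $z_S$ denote $z$ with the coordinates outside $S$ set to zero. With new independent standard normal variables $\varepsilon_i'$, put
$$X_i'=X_i+\eta^{-1/2}n^{-1/2}i^p\varepsilon'_i,\qquad X''_i=X_i-\eta^{1/2}n^{-1/2}i^p\varepsilon'_i .$$
The sequences $X'$ and $X''$ are independent and have mean $\theta$. Their variances are $(1+1/\eta)i^{2p}/n$ and $(1+\eta)i^{2p}/n$.

Call a set $S$ of indices *light* if $\sum_{i\in S}i^{2p}\le\eta^3vk^q/100$. Consider a linear combination over a light set, with coefficients bounded by $\sqrt2$, of the errors in $X$, $X'$ or $X''$. Its variance is at most $(\eta/5)^2vk^q/n$. By (4) and $s<2r$, the maximal absolute value of $2m$ such combinations has mean at most $\eta r/2$, and exceeds $\eta r$ with probability $O(n^{-c})$.

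Choose a constant $L\ge1$ with $L^{-q}\le\eta^3v/200$ and $bL^{-\alpha}\le\eta r$. Put
$$I_0=\{i\le k/L\},\qquad I=\{k/L<i\le Lk\},\qquad \Lambda=RL^\alpha k^{-\alpha}.$$
Then $\|\theta_I\|_1\le\Lambda$, the ratio $\Lambda/r$ is constant, and
$$\Bigl\|\sum_{i>Lk}\theta_i\phi_i\Bigr\|_\infty\le\eta r. \tag{5}$$
Choose the grid constant $Q\ge\pi L$ so that $\sqrt2\pi L\Lambda/Q\le\eta r$.

We first select the frequencies to be removed. List the vectors $(\phi_i(x))_{i\in I}$ and $(K_i(x))_{i\in I}$, $x\in\Gamma$, as $a_1,\dots,a_{2m}$. Their entries are bounded by $\sqrt2$. By orthonormality and Lemma 1, $\sum_j\langle a_j,z\rangle^2\le C_1m\|z\|_2^2$ for an absolute constant $C_1$.

Let $\mathcal V_N$ be the set of averages $N^{-1}\sum\pm a_j$ over $N$ distinct indices $j$, with arbitrary signs. The Cauchy–Schwarz inequality gives
$$\|\nu\|_2^2\le C_1m/N\qquad\text{for }\nu\in\mathcal V_N. \tag{6}$$
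With $N'=\lceil\ell\rceil$, define
$$\|z\|_*=\max_{\nu\in\mathcal V_{N'}}\langle\nu,z\rangle .$$
This is the average of the $N'$ largest values of $|\langle a_j,z\rangle|$. In particular, $\|z\|_*\le\sqrt2\|z\|_1$.

Define the constants $\zeta=\eta r/(2\Lambda)$ and $J=\lceil\sqrt2\Lambda/(\eta r)\rceil$. For $\nu\in\mathcal V_N$ let
$$S_\nu=\{i\in I:|\nu_i|>\zeta\}.$$
By (6), $\#S_\nu\le2C_1Qk/(N\zeta^2)$. We can therefore fix a constant $N\ge2/\zeta^2$ so large that the union of $I_0$ and any $J$ of the sets $S_\nu$ is light. We claim that
$$\|z\|_*\le\max_{\nu\in\mathcal V_N}\|z_{S_\nu}\|_*+\eta r\qquad\text{whenever }\|z\|_1\le\Lambda. \tag{7}$$

To see this, let $\nu'\in\mathcal V_{N'}$ attain $\|z\|_*$. Draw $N$ of its $N'$ signed vectors at random without replacement, and let $\nu$ be their average. Then $\mathrm E|\nu_i-\nu_i'|\le(2/N)^{1/2}\le\zeta$ for every $i$. Hence some realization satisfies $\sum_i|z_i||\nu_i-\nu'_i|\le\zeta\Lambda$. For this realization,
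$$\sum_{i\notin S_\nu}\nu_i'z_i\le2\zeta\Lambda=\eta r,\qquad \sum_{i\in S_\nu}\nu'_iz_i\le\|z_{S_\nu}\|_*,$$
which proves (7).

Now start from $S=\varnothing$. If some $\nu\in\mathcal V_N$ has $\|X'_{S_\nu\setminus S}\|_*>2\eta r$, take the first such $\nu$ in a fixed order and replace $S$ by $S\cup S_\nu$. Repeat until there is no such $\nu$ or $J$ replacements have been made. Call the result $\hat S$, and put $A=I\setminus\hat S$. As $\#\mathcal V_N\le(4m)^N$, this takes polynomial time.

Only $n^{O(1)}$ sets $S'=S_\nu\setminus S$ can occur, and each is light. For a fixed one, $\|(X'-\theta)_{S'}\|_*$ has mean at most $\eta r/2$. By (6), it is a Lipschitz function of standard normal variables, with constant
$$\lesssim(m/\ell)^{1/2}k^pn^{-1/2}\asymp r/\ell .$$
Gaussian concentration states that a $\kappa$-Lipschitz function exceeds its mean by $u$ with probability at most $e^{-u^2/(2\kappa^2)}$. Hence, outside an event of probability $n^{O(1)}e^{-c\ell^2}$, we have $\|(X'-\theta)_{S'}\|_*\le\eta r$ for all these sets.

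When this holds, each replacement has $\|\theta_{S_\nu\setminus S}\|_*>\eta r$, so it increases $\|\theta_S\|_1$ by more than $\eta r/\sqrt2$. Since $\|\theta_I\|_1\le\Lambda$, the procedure ends after fewer than $J$ replacements. At that point $\|\theta_{S_\nu\setminus\hat S}\|_*\le3\eta r$ for every $\nu$, and (7) yields
$$\|\theta_A\|_*\le4\eta r. \tag{8}$$

We turn to estimation, which uses $X''$. Put
$$\psi=\sum_{i\in A}\theta_i\phi_i,\qquad \bar\psi=\sum_{i\in A}\theta_iK_i,\qquad U=\sum_{i\in A}X''_i\phi_i,\qquad \bar U=\sum_{i\in A}X''_iK_i .$$
For $x\in\Gamma$ define
$$\tilde\psi(x)=\begin{cases}U(x),&|\bar U(x)|>s+6\eta r,\\ \max\{-r,\min(U(x),r)\},&\text{otherwise.}\end{cases}$$
Extend $\tilde\psi$ by periodic linear interpolation, and set
$$\tilde f=\sum_{i\in I_0\cup\hat S}X_i''\phi_i+\tilde\psi .$$

Condition on a value of $X'$ for which (8) holds. Let $\mathcal E$ consist of $\Gamma\setminus G$ and the points of $\Gamma$ at which $|\psi|$ or $|\bar\psi|$ exceeds $4\eta r$. This set is now nonrandom, and $\#\mathcal E\lesssim\ell^2$ by (3) and (8).

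The variances of $U(x)$ and $\bar U(x)$ are $O(k^q/n)$. On $G$, the variance of $\bar U(x)$ is at most $(1+\eta+o(1))vk^q/n$. By (4), with conditional probability $1-O(n^{-c})$,
$$|U-\psi|\vee|\bar U-\bar\psi|\le\eta r\ \text{ on }\mathcal E,\qquad |\bar U-\bar\psi|\le(1+\eta)s\le s+2\eta r\ \text{ on }G .$$
On this event there are three cases for $x\in\Gamma$.

- If $x\notin\mathcal E$, then $|\bar U(x)|\le s+6\eta r$. So $|\tilde\psi(x)|\le r$, and $|\tilde\psi(x)-\psi(x)|\le r+4\eta r$.
- If $x\in\mathcal E$ and $|\bar U(x)|>s+6\eta r$, then $|\tilde\psi(x)-\psi(x)|\le\eta r$.
- If $x\in\mathcal E$ and $|\bar U(x)|\le s+6\eta r$, then (2) and (1) give $|\psi(x)|\le b+s+7\eta r=2r+7\eta r$. Truncation at $\pm r$ is $1$-Lipschitz, so $|\tilde\psi(x)-\psi(x)|\le\eta r+(|\psi(x)|-r)_+\le r+8\eta r$.

Since $\|\psi'\|_\infty/m\le\sqrt2\pi L\Lambda/Q\le\eta r$, it follows that $\|\tilde\psi-\psi\|_\infty\le(1+9\eta)r$.

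It remains to bound $Z=\sum_{i\in I_0\cup\hat S}(X_i''-\theta_i)\phi_i$. This trigonometric polynomial has degree at most $Lk/2$, so Bernstein's inequality gives $\|Z'\|_\infty\le\pi Lk\|Z\|_\infty$. As $m\ge\pi Lk$, we obtain $\|Z\|_\infty\le2\max_\Gamma|Z|$. The set $I_0\cup\hat S$ is light, so $\|Z\|_\infty\le2\eta r$ with conditional probability $1-O(n^{-c})$. Together with (5), this proves the first assertion.

For every value of $X'$ we have $|\tilde\psi|\le|U|$ on $\Gamma$. Therefore
$$\|\tilde f-f_0\|_\infty\le\eta r+2\sqrt2\Lambda+2\max_\Gamma|Z|+\max_\Gamma|U-\psi| ,$$
and (4) gives the second assertion. For $\alpha$ in a compact set, the constants $L,Q,J,N$ can be kept bounded and the Riemann sums leading to (3) converge uniformly. This gives the stated uniformity. $\square$

*Proof of Theorem 1.* The Fejér mean of order $n$ is a contraction in the uniform norm. It changes $f_0\in B$ by at most
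$$\sqrt2\sum_i|\theta_i|\min(1,i/n)\le\sqrt2Rn^{-\min(\alpha,1)}=o(r).$$
By Lemma 2 and the Cauchy–Schwarz inequality, the Fejér mean of $\tilde f$ has maximal $\lambda$-risk at most $(12\eta+o(1))r$ over $B$. It has degree at most $n$, and $\eta$ is arbitrary. Hence there is a positive sequence $\delta_n\to0$ such that, for every prior $\Pi$ on $B$, the corresponding Bayes estimator satisfies
$$\int\mathrm E_f\,\lambda(f-\hat f)\,d\Pi(f)\le\delta_n^2r. \tag{9}$$
The condition on $\gamma_n$ in the theorem is that $\gamma_n\ge\delta_n$ for large $n$. Fix such an $n$, and write $\gamma=\gamma_n$ and $\delta=\delta_n$.

Next we examine the dependence on the prior. The set $B$ is compact in $C[0,1]$, so the set $\mathcal P$ of probability measures on it is convex, weakly compact and metrizable. Under every $P_f$ we have $Y_i=o(i^\alpha)$ almost surely. For such data, the series in the likelihood ratio
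$$\frac{dP_f}{dP_0}=\exp\Bigl\{n\sum_i\bigl(i^{-p}\theta_iY_i-\tfrac12i^{-2p}\theta_i^2\bigr)\Bigr\}$$
converges uniformly on $B$. The ratio is thus positive and continuous in $f$, and the posterior is a weakly continuous function of $\Pi$.

The posterior risk is strictly convex in $g$ and jointly continuous in $(\Pi,g)$. Its minimizers lie in a fixed bounded subset of a finite-dimensional space. Hence $\hat f$ is continuous in $\Pi$. So are the posterior law of $\|f-\hat f\|_\infty$ and the quantity
$$\Delta=\int(\|f-\hat f\|_\infty-r)_+\,d\Pi(f|D_n).$$
If $h_n<u$, then $\Pi(\|f-\hat f\|_\infty<u\,|\,D_n)>1-\gamma$. By the portmanteau theorem this inequality persists for nearby priors, so $h_n$ is upper semicontinuous in $\Pi$.

Fatou's lemma now shows that the bounded function
$$\Phi(\Pi,f_0)=P_{f_0}(\|f_0-\hat f\|_\infty>h_n)+\frac1{\delta r}\,\mathrm E_{f_0}\bigl[(\|f_0-\hat f\|_\infty-r)_++\Delta\bigr]$$
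is lower semicontinuous in $\Pi$. The same is true of $\varphi(\Pi,\Pi')=\int\Phi(\Pi,f_0)\,d\Pi'(f_0)$, which is affine in $\Pi'$. When $f_0$ is drawn from $\Pi$, its conditional law given the data is the posterior. Therefore (9) and the definition of $h_n$ give
$$\varphi(\Pi,\Pi)\le\gamma+2\delta\qquad\text{for all }\Pi\in\mathcal P .$$

We use the minimax inequality of Fan (1972). Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:\mathcal P^2\to\mathbb R$ be lower semicontinuous in its first argument and quasi-concave in its second. Then
$$\min_\Pi\sup_{\Pi'}\varphi(\Pi,\Pi')\le\sup_\Pi\varphi(\Pi,\Pi).$$
Taking point masses for $\Pi'$, we obtain a prior $\Pi_n$ with $\Phi(\Pi_n,f_0)\le\gamma+2\delta$ for every $f_0\in B$. This proves (ii). It also gives
$$\mathrm E_{f_0}\bigl[(\|f_0-\hat f\|_\infty-r)_++\Delta\bigr]\le\delta(\gamma+2\delta)r\le3\gamma\delta r. \tag{10}$$

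By the triangle inequality, the bracket in (10) bounds the posterior mean of $(\|f-f_0\|_\infty-2r)_+$. Both parts of (i) follow by Markov's inequality. Markov's inequality under the posterior gives $h_n\le r+\Delta/\gamma$. Hence $\mathrm E_{f_0}(h_n-r)_+\le3\delta r$, which proves (iii). $\square$

For the lower bounds we take $Q=1$ and hide a peak of height nearly $2r$ at an unknown point. Let $t=s/(vk^q)$, and for $x\in G$ define
$$g_x=\sum_ig_{x,i}\phi_i,\qquad g_{x,i}=t\,i^{2p}K_i(x).$$
Note that $K_i\phi_i=K_i^2+\sqrt2(i/k)^\alpha|K_i|$. By (1) and (3), uniformly in $x\in G$,
$$\sum_ii^\alpha|g_{x,i}|\to R,\qquad n\sum_ii^{-2p}g_{x,i}^2\sim2\log k,\qquad g_x(x)\sim s+b=2r. \tag{11}$$
Also $|g_{x,i}|\lesssim r/k$, and $g_{x,i}=0$ for $i\ge k$.

Fix $\tau_1\in(0,1)$. Then $\tau_1g_x\in B$ for all $x\in G$ when $n$ is large. Let $Z_x=dP_{\tau_1g_x}/dP_0$. Under $P_{\tau_1g_x}$, the variable $\log Z_x$ is normal with mean $(\tau_1^2+o(1))\log k$ and variance $O(\ell)$. Thus
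$$\max_{x\in G}P_{\tau_1g_x}(Z_x>k^{\beta_0})\to0\qquad\text{for every }\beta_0>\tau_1^2. \tag{12}$$
The next lemma is a truncated second moment argument of the type used in sup-norm testing [cf. Lepski and Tsybakov (2000)].

**Lemma 3.** *Let $\tau_1^2<\beta<1$. Uniformly over $f\in B$ and over sets $G_0\subset G$ with $\#G_0\ge k^\beta$,*
$$\Bigl\|P_f-\frac1{\#G_0}\sum_{x\in G_0}P_{f+\tau_1g_x}\Bigr\|_{\mathrm{TV}}\to0 .$$

*Proof.* By translation we may take $f=0$. We have $\mathrm E_0Z_xZ_y=e^{\rho(x,y)}$, where
$$\rho(x,y)=n\tau_1^2t^2\sum_ii^{2p}K_i(x)K_i(y).$$
Since $nt^2\asymp\ell k^{-q}$, Lemma 1 gives $\sum_{x\in\Gamma}\rho(x,y)^2\lesssim\ell^2$. So for each $y$, only $O(\ell^4)$ points $x$ have $\rho(x,y)>1/\ell$.

Choose $\beta_0\in(\tau_1^2,\beta)$. Let $Z$ and $\bar Z$ be the averages over $G_0$ of $Z_x$ and of $\bar Z_x=Z_x1\{Z_x\le k^{\beta_0}\}$. By (12), $\mathrm E_0|Z-\bar Z|\to0$, so $\mathrm E_0\bar Z\to1$. Since $\mathrm E_0\bar Z_x\bar Z_y\le\min(e^{\rho(x,y)},k^{\beta_0})$,
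$$\mathrm E_0\bar Z^2\le e^{1/\ell}+O(\ell^4k^{\beta_0-\beta})\to1 .$$
Hence $\mathrm E_0|Z-1|\to0$. $\square$

*Proof of Theorem 2.* Fix $\tau<\tau_1<1$ and $\tau_1^2<\beta<1$.

For part (i), let $\Omega_x$ be the event $\|T_n-\tau_1g_x\|_\infty\le\tau r$. If $\Omega_x$ and $\Omega_y$ both occur, then (11) gives
$$\tau_1g_y(x)\ge\tau_1g_x(x)-2\tau r\ge(\tau_1-\tau)r .$$
On the other hand, $\sum_{x\in\Gamma}g_y(x)^2=m\sum_ig_{y,i}^2\lesssim r^2$. Thus only $O(1)$ of the events $\Omega_x$ can occur together. By (12),
$$\frac1{\#G}\sum_{x\in G}P_{\tau_1g_x}(\Omega_x)\le o(1)+\frac{k^\beta}{\#G}\sum_{x\in G}P_0(\Omega_x)\to0 .$$
If the band covers $\tau_1g_x$, then either $\Omega_x$ occurs or $H_n>\tau r$. By Lemma 3, the average of $P_{\tau_1g_x}(H_n>\tau r)$ over $G$ is $P_0(H_n>\tau r)+o(1)$. This proves (i).

For part (ii), put $H=2\tau r$. Suppose that, along a subsequence, $P_{f_0}(\|T_n-f_0\|_\infty\le H)\ge1/2+c$ for all $f_0\in B$. A normal variable that falls in an interval of length $2H$ with probability above $1/2$ has standard deviation at most $2H$. Hence, for all $x$,
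$$\sum_{i\ge1}i^{2p}\omega_i(x)^2\le4nH^2\lesssim k^q\ell. \tag{13}$$
As $B$ is symmetric, we may replace $T_n(X)$ by $-T_n(-X)$, which changes the sign of $\omega_0$. We may therefore assume that $G'=\{x\in G:\omega_0(x)\ge0\}$ has at least $m/3$ points.

Put $e(x)=\tau_1\sum_{i\ge1}\omega_i(x)g_{x,i}$. For $1\le i<k$ and $\epsilon=\pm1$, let $f_{i,\epsilon}=\epsilon Ri^{-\alpha}\phi_i\in B$ and
$$G_{i,\epsilon}=\bigl\{x\in G':e(x)+\epsilon Ri^{-\alpha}(\omega_i(x)-\phi_i(x))>H\bigr\}.$$
Let $x\in G_{i,\epsilon}$. Under $P_{f_{i,\epsilon}+\tau_1g_x}$, the variable $T_n(x)-f_{i,\epsilon}(x)$ is normal with mean greater than $H$. The event $\|T_n-f_{i,\epsilon}\|_\infty\le H$ then has probability at most $1/2$, while under $P_{f_{i,\epsilon}}$ it has probability at least $1/2+c$. Lemma 3 forces $\#G_{i,\epsilon}<k^\beta$ for all $i$ and $\epsilon$, once $n$ is large.

By counting, some $x\in G'$ belongs to at most $6k^\beta$ of these sets. Fix this $x$, and let $\mathcal I$ be the set of indices $i$ involved. For all other $i<k$,
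$$|\omega_i(x)-\phi_i(x)|\le(H-e(x))\,i^\alpha/R .$$
In particular, $H-e(x)\ge0$. Since $\tau_1g_x\in B$,
$$\tau_1g_x(x)-e(x)=\tau_1\sum_{i\ge1}(\phi_i(x)-\omega_i(x))g_{x,i}\le H-e(x)+\sum_{i\in\mathcal I}(\sqrt2+|\omega_i(x)|)|g_{x,i}| .$$
We have $|g_{x,i}|\le\sqrt2\,t\,i^{2p}$ and $tk^q\asymp r$. By (13) and the Cauchy–Schwarz inequality, the last sum is
$$\lesssim rk^{\beta-1}+r(\ell k^{\beta-1})^{1/2}=o(r).$$
Thus $\tau_1g_x(x)\le2\tau r+o(r)$, which contradicts (11).

For the final assertion, use the grid and the sets $I_0$, $I$ from the proof of Lemma 2. Add $\sum_{i\in I_0}X_i\phi_i$ to the linear interpolant of $\sum_{i\in I}X_iK_i(x)$, $x\in\Gamma$. The latter sum has bias at most $b$ as an estimator of $\sum_{i\in I}\theta_i\phi_i(x)$, by (2). By (3) and (4), its noise is at most $s+2\eta r$ on all of $\Gamma$ with probability tending to one. As in Lemma 2, interpolation, the tail (5) and the noise on $I_0$ add at most $4\eta r$. The total is $(2+6\eta)r$, and $\eta$ is arbitrary. $\square$

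Lemma 2 and Theorem 2(i) together also determine the minimax risk:
$$\inf_T\sup_{f_0\in B}\mathrm E_{f_0}\|T-f_0\|_\infty\sim r_n .$$

The same results tell us what happens when the regularity is unknown. Fix $p$ and $R$, let $\alpha$ range over $[\alpha_1,\alpha_2]\subset(0,\infty)$, and write $r_n(\alpha)$ for $r_n$. By Theorem 2(i), a band that is honest over $B(\alpha_1,R)$ cannot improve on $r_n(\alpha_1)$ even at $f_0=0$. A point estimator can adapt, and the cost is exactly a factor of two.

**Corollary.** *For every $M>1$ there are randomized estimators $T_n$, not depending on $\alpha$, such that*
$$P_{f_0}\{\|T_n-f_0\|_\infty\le2Mr_n(\alpha)\}\to1$$
*uniformly in $\alpha\in[\alpha_1,\alpha_2]$ and $f_0\in B(\alpha,R)$. Conversely, if $\|T_n\|_\infty=O_{P_0}(r_n(\alpha_2))$, then for every $\alpha<\alpha_2$ and $\tau<1$,*
$$\inf_{f_0\in B(\alpha,R)}P_{f_0}\{\|T_n-f_0\|_\infty\le2\tau r_n(\alpha)\}\to0 .$$

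*Proof.* We follow the method of Lepski (1991). Choose $\eta\in(0,1)$ with $1+12\eta<M$. Take a grid of $[\alpha_1,\alpha_2]$ that starts at $\alpha_1$ and has mesh $\ell^{-2}$. For each grid value $a$, let $\mathcal C_a$ be the band of radius $(1+12\eta)r_n(a)$ from Lemma 2. Let $\hat a$ be the largest grid value for which $\bigcap_{a\le\hat a}\mathcal C_a$ is nonempty, and let $T_n$ be the midline of this intersection.

Let $a^*$ be the largest grid value not exceeding $\alpha$. The classes are nested, so $f_0\in\bigcap_{a\le a^*}\mathcal C_a$ with probability $1-O(\ell^2n^{-c})$. On this event $\hat a\ge a^*$, and both $T_n$ and $f_0$ lie in $\mathcal C_{a^*}$. Since $r_n(a^*)/r_n(\alpha)\to1$ uniformly, the first assertion follows.

For the converse, take $\tau_1\in(\tau,1)$. By Lemma 3, $\|T_n\|_\infty/r_n(\alpha)\to0$ in probability under the uniform mixture of the laws $P_{\tau_1g_x}$, $x\in G$. By (11), $\|\tau_1g_x\|_\infty\ge(2\tau_1-o(1))r_n(\alpha)$, and the assertion follows. $\square$

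Two questions about the Bayesian procedure remain open. One is whether a prior given in closed form, preferably free of $n$, can attain the radius $r_n$. Theorem 2 shows that the center of its band cannot be affine in the data. The other concerns the posterior contraction radius $2r_n$ in Theorem 1(i). The constants for the center and for the band are optimal, but we do not know whether a whole posterior can concentrate within a smaller multiple of $r_n$.

**References**

Castillo, I. and Nickl, R. (2014). On the Bernstein–von Mises phenomenon for nonparametric Bayes procedures. *Ann. Statist.* **42** 1941–1969.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* **21** 903–923.

Croot, E., Łaba, I. and Sisask, O. (2013). Arithmetic progressions in sumsets and $L^p$-almost-periodicity. *Combin. Probab. Comput.* **22** 351–365.

Donoho, D. L. (1994). Asymptotic minimax risk for sup-norm loss: Solution via optimal recovery. *Probab. Theory Related Fields* **99** 145–170.

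Duanmu, H., Roy, D. M. and Smith, A. (2020). Existence of matching priors on compact spaces. arXiv:2011.03655.

Fan, K. (1972). A minimax inequality and applications. In *Inequalities III* 103–113. Academic Press, New York.

Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *Ann. Statist.* **27** 1119–1140.

Ghosal, S. (2015). Discussion of "Frequentist coverage of adaptive nonparametric Bayesian credible sets." *Ann. Statist.* **43** 1455–1462.

Green, B. and Sanders, T. (2008). Boolean functions with small spectral norm. *Geom. Funct. Anal.* **18** 144–162.

Knapik, B. T., van der Vaart, A. W. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* **39** 2626–2657.

Korostelev, A. P. (1993). An asymptotically minimax regression estimator in the uniform norm up to exact constant. *Theory Probab. Appl.* **38** 737–743.

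Lepski, O. V. (1991). Asymptotically minimax adaptive estimation. I. *Theory Probab. Appl.* **36** 682–697.

Lepski, O. V. and Tsybakov, A. B. (2000). Asymptotically exact nonparametric hypothesis testing in sup-norm and at a fixed point. *Probab. Theory Related Fields* **117** 17–48.

Müller, U. K. and Norets, A. (2016). Coverage inducing priors in nonstandard inference problems. *J. Amer. Statist. Assoc.* **111** 1233–1241.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, Palaiseau.

Ray, K. (2017). Adaptive Bernstein–von Mises theorems in Gaussian white noise. *Ann. Statist.* **45** 2511–2536.

Sniekers, S. and van der Vaart, A. (2020). Adaptive Bayesian credible bands in regression with a Gaussian process prior. *Sankhyā A* **82** 386–425.

Szabó, B., van der Vaart, A. W. and van Zanten, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Ann. Statist.* **43** 1391–1428.

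Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26** 2420–2469.

Yang, Y., Bhattacharya, A. and Pati, D. (2017). Frequentist coverage and sup-norm convergence rate in Gaussian process regression. arXiv:1708.04753.

Yoo, W. W. and Ghosal, S. (2016). Supremum norm posterior contraction and credible sets for nonparametric multivariate regression. *Ann. Statist.* **44** 1069–1102.

Yoo, W. W. and van der Vaart, A. W. (2017). The Bayes Lepski's method and credible bands through volume of tubular neighborhoods. arXiv:1711.06926.
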